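\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\fdp}{\mathrm{FDP}}
\newcommand{\kn}{\mathrm{kn}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\eps}{\varepsilon}

\title{The limits of derandomized knockoffs:\\ optimal aggregation and a sharp threshold for power}
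\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The output of model-X knockoffs is random, and the standard remedy is to aggregate many runs. We study what such aggregation can achieve under false discovery rate (FDR) control. We show that the dependence between runs can be arbitrary, and deduce that every valid rule rests on averaged e-values. We then give a procedure that certifies a set of discoveries by solving a convex program. It controls the FDR in finite samples, and it is optimal in the following sense: every large set that is stably reported by some valid symmetric rule at a smaller level is certified. We find a sharp threshold for the price of derandomization. For example, if a single run at level $0.05$ has power above $1.9\times0.9^9\approx0.736$, our procedure at level $0.1$ keeps nonvanishing power. Below this value, there are problems on which every valid, symmetric and reproducible rule has vanishing power. For the Lasso with an i.i.d.\ Gaussian design, in contrast, the procedure attains the power of an oracle, which strictly exceeds the limiting power of a single run, and of e-BH aggregation, at any fixed threshold.
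\end{abstract}

\section{Introduction}
A variable selection method is of limited use if two analysts who apply it to the same data report different variables. The model-X knockoff filter \citep{bc15,cfjl18} has this defect. It controls the false discovery rate (FDR) without any model for the response, but it does so by comparing each feature with a randomly drawn control, and its output changes from one draw to the next.

The natural remedy is to run the filter many times and aggregate. \citet{rb24} showed how to do this with an FDR guarantee: run the filter at a level $\alpha_\kn$, convert each run to e-values, average them, and apply the e-BH procedure at the target level $\alpha$. In their experiments the method loses power when signals are weak. When signals are strong, its FDR is far below $\alpha$, which suggests that power is being left unused. They recommend $\alpha_\kn=\alpha/2$, and ask whether the parameters can be chosen better and whether the FDR bound can be sharpened. Behind these questions lies a more basic one: \emph{which discoveries can be justified by repeated runs of knockoffs?}

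\paragraph{Our contributions}
Call a set of features \emph{balanced} if, in nearly every run and at every threshold, it contains about as many negative knockoff statistics as positive ones. The set of nulls is balanced. Our answer is that this is essentially all that the runs reveal:
\begin{center}
\emph{a set $D$ can be reported if and only if no balanced set covers more than a fraction $\alpha$ of $D$.}
\end{center}
We turn the ``if'' part into a convex program with finite-sample FDR control (Theorem~\ref{thm:fdr}). It uses the same runs and the same assumptions as \citet{rb24}, and does not involve $\alpha_\kn$. We prove the ``only if'' part for all rules that treat the features symmetrically, up to a small perturbation of the runs (Theorem~\ref{thm:opt}). This converse is nonasymptotic and assumes no model. It rests on a construction showing that knockoff runs can depend on one another arbitrarily. The same construction shows that averaging e-values is the only way to aggregate (Theorem~\ref{thm:complete}).

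We then derive two consequences for power. Theorem~\ref{thm:price} gives the exact single-run power below which derandomization can destroy all power. It implies that no fixed ratio $\alpha_\kn/\alpha$ is safe. Theorem~\ref{thm:lasso} shows that, for the Lasso statistic in the proportional regime, our procedure removes the run-to-run noise at no asymptotic cost and attains the power of an oracle.

\subsection{Problem setup}
The data $(\bX,\bY)$ consist of $n$ i.i.d.\ copies of $(X,Y)$, where $X\in\RR^p$ has a known distribution and $p\ge2$. Feature $j$ is \emph{null} if $Y$ is independent of $X_j$ given $X_{-j}$. We write $\cH_0$ for the nulls, $\cH_1$ for the other features, and $s=|\cH_1|$. For $A,D\subseteq[p]$, let
\[
\fdp_A(D)=\frac{|A\cap D|}{|D|\vee1}.
\]
A selection $D$ has FDR $\EE[\fdp_{\cH_0}(D)]$ and power $\EE|D\cap\cH_1|/s$. We will use the elementary bound
\begin{equation}\label{eq:lip}
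|\fdp_A(D')-\fdp_A(D)|\le 1-\frac{|D\cap D'|}{|D|\vee|D'|}\le\frac{|D\triangle D'|}{|D|}\qquad(D\ne\varnothing).
\end{equation}

\subsection{Background: knockoffs and aggregation rules}
A knockoff sampler draws $\tilde\bX$ given $\bX$, independently of $\bY$, so that the law of $(\bX,\tilde\bX)$ is unchanged by swapping any column with its knockoff. A statistic $W=\mathcal W([\bX,\tilde\bX],\bY)\in\RR^p$ is required to respond to the $j$-th swap by changing the sign of $W_j$ only. By a \emph{problem} we mean a choice of $n$, the law of $(X,Y)$, the sampler and the statistic. A law on $\RR^p$ is \emph{$A$-symmetric} if it is invariant under changing the sign of any coordinate in $A$. In every problem, the law of $W$ is $\cH_0$-symmetric \citep[Lemmas 3.2 and 3.3]{cfjl18}.

The knockoff filter at level $\alpha_\kn$ selects $\{j:W_j\ge T\}$, where $T$ is the smallest nonzero magnitude among the $|W_j|$ for which
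\[
1+|\{j:W_j\le-T\}|\le\alpha_\kn|\{j:W_j\ge T\}|,
\]
and $T=\infty$ if there is none.

Repeated runs $W^{(1)},W^{(2)},\dots$ are i.i.d.\ draws from the conditional law of $W$ given $(\bX,\bY)$, which we call the \emph{run distribution}.

\begin{definition}
An \emph{aggregation rule} maps each law $\mu$ on $\RR^p$ to a possibly random set $\cR(\mu)\subseteq[p]$, and is applied to the run distribution. It is \emph{valid at level $\alpha$} if its FDR is at most $\alpha$ in every problem. It is \emph{symmetric} if relabeling the features relabels its output, in distribution. A sequence of rules is \emph{reproducible} along a sequence of problems if two independent outputs $R,R'$ on the same data satisfy $\EE|R\triangle R'|=o(s)$.
\end{definition}

This covers every method that processes $M$ runs, for finite or infinite $M$. The filter itself is valid and symmetric, but need not be reproducible. Up to normalization, $\EE|R\triangle R'|$ is the conditional selection variability of \citet{rb24}.

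\subsection{Background: e-values and closure}
Given $e_1,\dots,e_p\ge0$, the e-BH procedure \citep{wr22} reports the largest set $D$ on which $e_j\ge p/(\alpha|D|)$. \citet{rb24} apply it to the average over runs of
\[
p\,\ind\{W_j\ge T\}\big/\big(1+|\{k:W_k\le-T\}|\big).
\]
More generally, call $E_A:\RR^p\to[0,\infty)$ an \emph{e-value for $A$} if it has mean at most one under every $A$-symmetric law. The closure principle of \citet{xu25} allows any $D$ with $\fdp_A(D)\le\alpha E_A$ for all $A$. Taking $A=\cH_0$ shows that this controls the FDR, also when each $E_A$ is averaged over runs.

\subsection{Additional related work}
Other aggregation schemes are due to \citet{ngu20}, \citet{rwc23}, \citet{dai23} and \citet{bla23}. Closest to our procedure is the work of \citet{fs25}, who apply the closure principle to derandomized knockoffs and obtain post-hoc levels and a uniform improvement. Our validity proof is also an application of that principle, with the normal mixture of \citet{rob70}. For a single run, simultaneous bounds were developed by \citet{kr20} and \citet{lmg24}. What is new here is the converse, and the resulting description of power.

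\citet{iwr24} and \citet{xu25} show that every FDR procedure can be written in terms of e-values. Theorem~\ref{thm:complete} adds that these can be taken to be \emph{linear} in the run distribution. It parallels the theorem of \citet{wang25} on merging e-values for one hypothesis. \citet{tak24} analyzes derandomized knockoffs with the Lasso by the nonrigorous replica method, and rigorous single-run analyses are given by \citet{wj22} and \citet{wei23}.

Two approaches fall outside our lower bounds. Conditional calibration \citep{lr24} resamples the original features, and so uses more than the run distribution. \citet{ram26} reports fractional allocations in place of a set.

\section{Every valid rule averages e-values}\label{sec:complete}

\subsection{The dependence between runs is arbitrary}
All runs share the same $\bX$, so one might hope that their dependence has some structure to exploit. The only constraint noted so far is that the run distribution is $\cH_0$-symmetric on average. The next lemma, proved in Appendix~\ref{app:real}, shows that for finite mixtures there is no other.

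\begin{lemma}\label{lem:real}
Let $A\subseteq[p]$ be nonempty, and let $\sum_{i=1}^q\omega_i\mu_i$ be an $A$-symmetric mixture of arbitrary laws on $\RR^p$. There is a problem with $\cH_0=A$ whose run distribution is $\mu_J$, where $\PP(J=i)=\omega_i$.
\end{lemma}

For symmetric rules, this yields a constraint at a single $\mu$.

\begin{lemma}\label{lem:perm}
Suppose that permuting the coordinates in $A$ uniformly at random turns $\mu$ into an $A$-symmetric law. Then $\EE[\fdp_A(\cR(\mu))]\le\alpha$ for every symmetric rule that is valid at level $\alpha$.
\end{lemma}
\begin{proof}
The case $A=\varnothing$ is trivial. Otherwise, apply Lemma~\ref{lem:real} to the $|A|!$ permuted copies of $\mu$. By symmetry, the rule has the same expected $\fdp_A$ at each copy, so this common value is its FDR.
\end{proof}

\subsection{A complete class theorem}
In the next theorem only, we take the statistics to lie in a finite grid $\mathcal G=-\mathcal G$ containing $0$.

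\begin{theorem}\label{thm:complete}
A rule $\cR$ is valid at level $\alpha$ if and only if there are e-values $E_A$, for $A\subseteq[p]$, such that
\[
\EE[\fdp_A(\cR(\mu))]\le\alpha\int E_A\,d\mu\qquad\text{for all $A$ and all laws $\mu$ on $\mathcal G^p$.}
\]
\end{theorem}
\begin{proof}
Sufficiency follows by taking $A=\cH_0$. For necessity, fix $A\neq\varnothing$ and write $f(\mu)$ for the left side. By Lemma~\ref{lem:real}, the convex hull of $\{(\mu,y):y<f(\mu)\}$ is disjoint from the convex set $\{(\nu,y):\nu\text{ is $A$-symmetric},\ y\ge\alpha\}$. Hence some nonconstant affine function $l(\mu)+by$ is nonpositive on the first set and nonnegative on the second. Clearly $b\ge0$. If $b=0$, then $l\le0$ on the simplex and $l\ge0$ at the uniform law, which is an interior point; this would force $l\equiv0$. So $b>0$, and $-l/b$ is at least $f$ everywhere and at most $\alpha$ on the $A$-symmetric laws. Take $E_A(w)=-l(\delta_w)/(\alpha b)$.
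\end{proof}

\section{Optimal aggregation}\label{sec:method}
Theorem~\ref{thm:complete} reduces the design of a rule to the choice of the $E_A$. The method of \citet{rb24} uses e-values that are additive over $j\in A$. We use e-values that grow rapidly when the signs in $A$ are unbalanced in either direction.

\subsection{The procedure}
For $w\in\RR^p$, let $r_j(w)=|\{k:|w_k|\ge|w_j|\}|$ be the rank of feature $j$, and let $\cT_t(w)=\{j:w_j\ne0,\ r_j(w)\le t\}$. Then $|\cT_t|\le t$, and every nonempty set $\{j:|w_j|\ge x\}$ with $x>0$ is one of $\cT_1,\dots,\cT_p$. We represent a candidate null set by a vector $a\in[0,1]^p$, and write $a(D)=\sum_{j\in D}a_j$. Define
\[
B_t(a;w)=\sum_{j\in\cT_t(w)}a_j\,\sign(w_j),\qquad N_t(a;w)=a(\cT_t(w)),\qquad
\cE(a;w)=\frac1p\sum_{t=1}^p\frac{\exp\big\{\frac{B_t^2}{2(1+N_t)}\big\}}{\sqrt{1+N_t}}.
\]

\begin{definition}
A set $D$ is \emph{certified} at $\mu$, at level $\alpha\in(0,1)$, if it is empty or
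\begin{equation}\label{eq:cert}
\frac{a(D)}{|D|}\le\alpha\Big\{1-\frac1p+\frac1p\int\cE(a;w)\,d\mu(w)\Big\}\qquad\text{for all }a\in[0,1]^p.
\end{equation}
\end{definition}

The $t$-th term of $\cE$ equals $\EE_\xi\exp(\xi B_t-\xi^2N_t/2)$, where $\xi\sim\cN(0,1)$. Since $B_t$ and $N_t$ are linear in $a$, the function $\cE$ is convex in $a$. Checking \eqref{eq:cert} is therefore a convex minimization over a box. Algorithm~\ref{alg} gives the full procedure.

\begin{algorithm}[t]
\caption{Derandomized knockoffs by certification}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Data $(\bX,\bY)$; level $\alpha$; number of runs $M\in\{1,2,\dots,\infty\}$.
\STATE Draw $M$ knockoff copies and compute $W^{(1)},\dots,W^{(M)}$.
\STATE Let $\mu$ be their empirical law (the run distribution, if $M=\infty$).
\STATE Compute any score for each feature, such as its selection frequency or its average statistic.
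\ENSURE The largest level set $\{j:\text{score}_j\ge y\}$ that is certified at $\mu$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:fdr}
In every problem and for every $M\le\infty$, the largest false discovery proportion $\fdp^{\max}$ among all certified sets satisfies
\[
\EE[\fdp^{\max}]\le\alpha,\qquad\PP\{\fdp^{\max}\ge\alpha(1+x)\}\le\frac1{1+px}\quad(x>0).
\]
\end{theorem}
\begin{proof}
Take $a=\ind_{\cH_0}$. Given the magnitudes in one run, $B_t$ is a sum of $N_t$ independent fair signs. Thus $\exp(\xi B_t-\xi^2N_t/2)$ has mean at most one for each $\xi$, and so does $\int\cE\,d\mu$. Both claims now follow from \eqref{eq:cert}, the second by Markov's inequality.
\end{proof}

\begin{remark}
The proof allows arbitrary dependence between runs, so the runs may use different samplers or statistics. Also, $\cE(\cdot\,;w)$ depends on $w$ only through signs and ranks, which take finitely many values. For i.i.d.\ runs, the right side of \eqref{eq:cert} therefore converges uniformly, as $M\to\infty$, to a function of the data alone.
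\end{remark}

\subsection{Which sets are certified?}
Throughout, put
\[
\alpha_1=\alpha\Big(1-\frac1p\Big),\qquad\ell=\log\frac{2p^3}{\alpha},\qquad L(a;w)=\max_{t\in[p]}\frac{B_t^2}{2(1+N_t)}.
\]
We say that $a$ is \emph{balanced} at $\mu$ if $\int e^{L(a;w)}d\mu(w)\le e^\ell$. By Jensen's inequality, this implies $\int L\,d\mu\le\ell$.

\begin{lemma}\label{lem:bal}
\textup{(a)} If $D$ is not certified, then $a(D)>\alpha_1|D|$ for some balanced $a$.

\textup{(b)} In Algorithm~\ref{alg}, $\ind_{\cH_0}$ is balanced with probability at least $1-\alpha/p$.

\textup{(c)} For all $a$ and $w$, all $x\in(0,\infty]$ and all $\eps\in(0,1]$,
\[
a(\{j:w_j\ge x\})\le(1+\eps)\big(1+|\{j:w_j\le-x\}|\big)+3L(a;w)/\eps.
\]
\end{lemma}
\begin{proof}
We have $e^L\le2p^2\cE$, so $a$ is balanced whenever $\int\cE\,d\mu\le p/\alpha$. This holds for any $a$ that violates \eqref{eq:cert}, giving (a). Markov's inequality gives (b). For (c), let $v=|\{j:w_j\le-x\}|$, and let $B$ and $N$ be the signed and unsigned sums of $a$ over $\{j:|w_j|\ge x\}$. The left side is at most $v+B$, and $N\le2v+B$. Hence $B^2\le2LB+4L(1+v)$, so that $B\le2L+2\sqrt{L(1+v)}\le\eps(1+v)+3L/\eps$.
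\end{proof}

\begin{proposition}\label{prop:suff}
\textup{(a)} Fix $\eps\in(0,1]$ and any thresholds $T(w)\in(0,\infty]$, which may depend on $\mu$. Let
\[
e_j=\int\frac{p\,\ind\{w_j\ge T(w)\}}{\big(1+|\{k:w_k\le-T(w)\}|\big)\vee(\ell/\eps^2)}\,d\mu(w).
\]
The set selected by e-BH from $e_1,\dots,e_p$ at level $\alpha_1/(1+4\eps)$ is certified.

\textup{(b)} Let $\psi$ be odd and continuously differentiable, and let $\bar\psi_j=\int\psi(w_j)\,d\mu(w)$. Then $D$ is certified if
\[
\sum_{j=1}^p\big(\ind\{j\in D\}-\bar\psi_j\big)_++2\sqrt{p\ell}\int_0^\infty|\psi'|\le\alpha_1|D|.
\]
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:bal}(a), it suffices to show that $a(D)\le\alpha_1|D|$ for balanced $a$. In (a), Lemma~\ref{lem:bal}(c) gives $\sum_ja_je_j\le(1+4\eps)p$, while $e_j\ge(1+4\eps)p/(\alpha_1|D|)$ on the selected set $D$. In (b), write $\psi(w_j)=\int_0^\infty\psi'(x)\,\sign(w_j)\ind\{|w_j|\ge x\}\,dx$. Since $|B_t|\le2\sqrt{pL}$, we obtain $\sum_ja_j\bar\psi_j\le2\sqrt{p\ell}\int_0^\infty|\psi'|$. Finally, $a(D)\le\sum_j(\ind\{j\in D\}-\bar\psi_j)_++\sum_ja_j\bar\psi_j$.
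\end{proof}

\subsubsection*{Comparison to \citet{rb24}}
Suppose the nonempty runs have many more than $\log p$ negative statistics beyond their thresholds. Then part (a) recovers e-BH aggregation at level $(1-o(1))\alpha$, simultaneously for all $\alpha_\kn$ and all offsets, including those chosen in hindsight.

Part (b) has no counterpart in e-BH. It lets the wins and losses of a feature cancel across runs \emph{before} false discoveries are counted. For example, let $\alpha=0.1$ and $M=\infty$, and suppose that the $W_j\in\{\pm1\}$ are independent given the data. Let each null be positive with probability $0.5$, and each of $p/10$ non-nulls with probability $0.6$. For large $p$, a single run almost never selects anything. The averaged e-values are below $1.3$ for every $\alpha_\kn$, so e-BH selects nothing either. Yet part (b), with $\psi(1)=5$, certifies $\cH_1$.

\subsection{Optimality}
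We now show that no other choice of e-values is essentially better. A rule can be tailored to one particular $\mu$, so we allow $\mu$ to be perturbed slightly.

\begin{definition}
A law $\mu'$ is an \emph{$\eps$-perturbation} of $\mu$ if there are jointly distributed $W\sim\mu$, $W'\sim\mu'$ and $\Lambda\ge0$, with $\EE e^\Lambda\le e^\ell$, such that:
\begin{enumerate}
\item[(i)] the nonzero magnitudes are only rearranged, and each rank changes by a factor of at most $1+\eps$;
\item[(ii)] for every $t$, at most $27\sqrt{t\Lambda}/\eps$ of the features in $\cT_t(W)$ change sign.
\end{enumerate}
\end{definition}

For fixed $\alpha$, such a perturbation replaces, or changes the sign of, an expected fraction $O(\eps+\eps^{-1}\sqrt{(\log p)/t})$ of the top $t$ features. This can be made negligible whenever $t\gg\log p$.

\begin{theorem}\label{thm:opt}
Let $\mu$ be any law on $\RR^p$, and let $D$ be any set that is not certified at $\mu$ at level $\alpha$. For every $\eps\in(0,1]$, there is an $\eps$-perturbation $\mu'$ of $\mu$ such that every symmetric rule $\cR$ that is valid at a level $\alpha'<\alpha$ satisfies
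\[
\EE|\cR(\mu')\triangle D|\ge(\alpha-\alpha')|D|-2.
\]
\end{theorem}

In particular, fix $\alpha'<\alpha$ and let $|D|\to\infty$. If a valid symmetric rule at level $\alpha'$ reports $D$ with $o(|D|)$ expected errors, uniformly over the $\eps$-perturbations of $\mu$, then $D$ is eventually certified.

\begin{proof}
\emph{Step 1: rounding.} Take a balanced $a$ with $a(D)>\alpha_1|D|\ge\alpha|D|-1$. Form a random set $A$ by including each $j$ independently with probability $a_j$. Since $|A\cap D|\le p$ has mean $a(D)$, it exceeds $a(D)-1$ with probability at least $1/(p+1)$. For each $w$, the difference $\Delta_t=B_t(\ind_A;w)-B_t(a;w)$ is sub-Gaussian with variance proxy $t/4$, so $\EE\exp(\Delta_t^2/t)\le\sqrt2$. We can therefore fix $A$ with
\[
|A\cap D|>\alpha|D|-2,\qquad\int\max_te^{\Delta_t^2/t}\,d\mu\le\sqrt2\,p(p+1)\le e^\ell.
\]
Let $Z(w)=\max_tB_t(\ind_A;w)^2/t$. Since $1+N_t\le2t$, we have $Z\le8L(a;w)+2\max_t\Delta_t^2/t$. By convexity, $\int e^{Z/10}d\mu\le e^\ell$.

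\emph{Step 2: making $A$ exactly symmetric.} Draw $W\sim\mu$. For $b\ge0$, let $I_b$ consist of the $j\in A$ with $W_j\ne0$ and $(1+\eps)^{b-1}<r_j(W)\le(1+\eps)^b$. Independently for each $b$, do the following. Draw $n_b\sim\mathrm{Bin}(|I_b|,1/2)$, change as few signs as possible so that $I_b$ has $n_b$ positive entries, and then permute the magnitudes within $I_b$ uniformly, leaving the signs in place. Call the result $W'$ and its law $\mu'$. Condition (i) holds by construction.

Given $W$, the magnitudes in $I_b$ that end up with a positive sign form a uniformly random subset. The multiset $\{W'_j:j\in A\}$ is thus distributed as if the magnitudes in $A$ had received independent fair signs, and the other coordinates are unchanged. Hence $\mu'$ satisfies the hypothesis of Lemma~\ref{lem:perm}, and $\EE[\fdp_A(\cR(\mu'))]\le\alpha'$. Since $\fdp_A(D)>\alpha-2/|D|$, the claimed inequality follows from \eqref{eq:lip}.

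\emph{Step 3: counting sign changes.} Write $Z=Z(W)$ and $Z'=Z(W')$. The description by fair signs gives $\EE e^{Z'/4}\le\sqrt2\,p\le e^\ell$. So
\[
\Lambda=\frac{Z+Z'}{14}=\frac57\cdot\frac Z{10}+\frac27\cdot\frac{Z'}4
\]
has $\EE e^\Lambda\le e^\ell$. The sum of the signs in $I_b$ is a difference of two values $B_t(\ind_A;\cdot)$ with $t\le(1+\eps)^b$, where $B_0=0$. The number of sign changes in $I_b$ is half the change in this sum, and is therefore at most
\[
(1+\eps)^{b/2}(\sqrt Z+\sqrt{Z'})\le(1+\eps)^{b/2}\sqrt{28\Lambda}.
\]
The set $\cT_t(W)$ meets $I_b$ only if $(1+\eps)^{b-1}<t$. The sum of $(1+\eps)^{b/2}$ over these $b$ is at most $\sqrt t\,(1+\eps)(1+\sqrt{1+\eps})/\eps\le5\sqrt t/\eps$. As $5\sqrt{28}<27$, condition (ii) holds.
\end{proof}

\section{The price of derandomization}\label{sec:price}
Suppose that the filter at level $\alpha_\kn$ finds a fraction $\gamma$ of the non-nulls. Can some of this power be kept in a reproducible report at level $\alpha$?

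Let $\pi_j$ be the probability, given the data, that the filter selects $j$. We call $\sum_{j\in\cH_1}\pi_j/s$ its \emph{conditional power}. Take $\alpha_\kn=1/(K+1)$ for an integer $K\ge1$, and define
\begin{equation}\label{eq:gstar}
\gamma^*=\gamma^*(\alpha)=\min_{h\in[K]}\frac Kh(1-\alpha)^{K-h}.
\end{equation}
The minimum is attained at $h^*=K\wedge\lfloor1/\alpha\rfloor$.

\begin{theorem}\label{thm:price}
Fix $K$, $\alpha\in(0,1)$ and $\gamma\in(0,1]$.

\textup{(a)} Let $\gamma>\gamma^*$. Consider any sequence of problems with $s/\log p\to\infty$ in which the conditional power is at least $\gamma$ with probability tending to one. Then Algorithm~\ref{alg}, with $M=\infty$ and scores $\pi_j$, has power at least $(1-\alpha)^{K-h^*+1}-o(1)$. This rule is valid, symmetric and deterministic.

\textup{(b)} Let $\gamma<\gamma^*$. There is a sequence of problems with $s\asymp p\to\infty$ in which the conditional power is at least $\gamma$ with probability tending to one, but every symmetric and reproducible sequence of rules that is valid at level $\alpha$ has power tending to zero.
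\end{theorem}

For $\alpha_\kn=0.05$ and $\alpha=0.1$, we get $\gamma^*=1.9\times0.9^9\approx0.736$. For $\alpha_\kn=\alpha/2\to0$, we get $\gamma^*\to2/e$. For $\alpha_\kn=\alpha$, we get $\gamma^*=1$, so a loss of power is unavoidable at the original level. As $\gamma\to0$, the largest $\alpha_\kn$ for which power $\gamma$ is sure to survive satisfies
\[
\alpha_\kn\sim\frac{\log\{1/(1-\alpha)\}}{\log(1/\gamma)}.
\]
The price is thus logarithmic. For a single p-value, by comparison, a factor of two always suffices \citep{vw20}.

\begin{proof}[Proof of part \textup{(a)}]
Let $m=\sum_{j\in\cH_1}\pi_j$ and $k=\sum_j\pi_j$. Work on the event that $m\ge\gamma s$ and $\ind_{\cH_0}$ is balanced, whose probability tends to one. Apply Lemma~\ref{lem:bal}(c) at the threshold of the filter, with $\eps=\sqrt{\ell/s}\to0$. For every balanced $a$,
\[
\sum_ja_j\pi_j\le u:=(1+\eps)(1+\alpha_\kn k)+3\ell/\eps.
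\]
The case $a=\ind_{\cH_0}$ gives $k\le m+u$, and hence $u\le m/K+o(s)$.

Let $F(d)$ be the sum of the $d$ largest $\pi_j$, interpolated linearly on $[0,p]$. It is concave, and $F(d)\le d$. Put $G(d)=F(d)-F((1-\alpha_1)d)$. If $D$ is a level set and $a(D)>\alpha_1|D|$, then $\sum_ja_j\pi_j\ge G(|D|)$. So every level set with $G(|D|)>u$ is certified.

Since $\gamma^*<1$, we have $h^*<K$. Telescoping, and using $F(s)\ge m\ge\gamma s$, we find
\[
\sum_{i=0}^{K-h^*-1}G\big(s(1-\alpha_1)^i\big)\ge m-\frac{h^*}K\gamma^*s-o(s)\ge(K-h^*)\frac mK+\frac{h^*}K(\gamma-\gamma^*)s-o(s).
\]
For large $s$, there is therefore some $d\ge s(1-\alpha_1)^{K-h^*-1}$ with $G(d)>u$.

Let $[d^-,d^+]\ni d$ be a maximal interval on which $F$ is linear. Its endpoints are sizes of level sets. If $d^-\le(1-\alpha_1)d$, then $G(d^+)=G(d)d^+/d>u$. Otherwise, $G$ exceeds $u$ at one of the endpoints, because it is convex on the interval. In both cases, some certified level set has size at least $(1-\alpha_1)d\ge s(1-\alpha)^{K-h^*}$. By Theorem~\ref{thm:fdr}, a fraction at least $1-\alpha-o_\PP(1)$ of the output is non-null.
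\end{proof}

\begin{proof}[Proof of part \textup{(b)}]
We construct $K+1$ blocks of features, any one of which could account for all the negative statistics. Choose $\alpha'\in(\alpha,1)$ and $\eps>0$ with $\gamma^*(\alpha')>(1+\eps)\gamma$. Define
\begin{equation}\label{eq:blocks}
z_0=0,\qquad z_i=\max\Big\{z_{i-1}+1,\frac{z_{i-1}}{1-\alpha'}\Big\},\qquad b_i=z_i-z_{i-1}\qquad(i\in[K+1]).
\end{equation}
Then $b_i\ge1$ and $b_i\ge\alpha'z_i$. Once the second term attains the maximum, it continues to do so. Thus $z_K=h(1-\alpha')^{-(K-h)}$ for some $h\in[K]$, and $K/z_K>(1+\eps)\gamma$.

For an integer $v\to\infty$, split the features into blocks of sizes
\[
|C_0|=(K+2)v,\qquad|C_i|=\lceil(1+\eps)b_iv\rceil\quad(i\in[K+1]),\qquad|C_*|=\lceil v^{2/3}\rceil.
\]
Let $(n_0,\dots,n_{K+1})$ be multinomial, with $(K+2)v$ trials and equal probabilities. The event $\mathcal F=\{n_i\le|C_i|\text{ for all }i\}$ has probability tending to one. Define a law $\mu$ as follows. Draw the counts conditionally on $\mathcal F$. Set $W_j=-1$ on a random $n_0$-subset of $C_0$. Set $W_j=1$ on $C_*$ and on a random $n_i$-subset of $C_i$, for each $i\ge1$. Set $W_j=0$ elsewhere.

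Fix $i\in[K+1]$ and let $A_i=C_0\cup C_i$. Define a second law $\nu_i$ by drawing the counts without conditioning. Place $n_i$ ones and $n_0$ minus ones at random in $A_i$, and treat the other blocks as before, capping each count at the size of its block. Given the other counts, $n_i$ is $\mathrm{Bin}(n_0+n_i,1/2)$, so $\nu_i$ is $A_i$-symmetric. Conditionally on $\mathcal F$, it is the average of the copies of $\mu$ permuted within $A_i$. By Lemma~\ref{lem:real}, there is a problem $\mathcal P_i$ with null set $A_i$ whose run distribution is such a copy with probability $\PP(\mathcal F)$. Every valid symmetric rule therefore satisfies
\begin{equation}\label{eq:all}
\EE[\fdp_{A_i}(\cR(\mu))]\le\alpha/\PP(\mathcal F)\qquad\text{for all }i\in[K+1].
\end{equation}

The required problem is $\mathcal P_{K+1}$. Each $n_i$ equals $v+O_\PP(\sqrt v)$. Because of the block $C_*$, the filter at level $1/(K+1)$ selects all the positive statistics with probability tending to one. Its conditional power converges in probability to $K/\{(1+\eps)z_K\}>\gamma$.

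For a symmetric rule, $\PP\{j\in\cR(\mu)\}$ takes a constant value $q_i$ on $C_i$. Reproducibility gives $\sum_i|C_i|q_i(1-q_i)=o(v)$. Pass to any subsequence along which all the $q_i$ converge; each limit is $0$ or $1$. Then $\EE|\cR(\mu)\triangle D|=o(v)$, where $D$ is the union of the blocks with limit $1$. Suppose that $D\not\subseteq C_0$, and let $i\ge1$ be the largest index of a block in $D$. Then $\fdp_{A_i}(D)\ge b_i/z_i-o(1)\ge\alpha'-o(1)$, which contradicts \eqref{eq:lip} and \eqref{eq:all}. Hence $D\subseteq C_0$, and the power tends to zero.
\end{proof}

The problems in part (b) use the unusual samplers of Lemma~\ref{lem:real}. Appendix~\ref{app:gauss} shows that the same threshold arises with independent Gaussian features and ordinary knockoffs, for deterministic rules that control the FDP in probability.

\section{Power with the Lasso statistic}\label{sec:lasso}
Outside the worst case, derandomization can gain power. Let $\bX$ have i.i.d.\ $\cN(0,1/n)$ entries, with $n/p\to\delta\in(0,\infty)$. Let $\bY=\bX\beta+\cN(0,\sigma^2I_n)$, with $\sigma>0$. The $\beta_j$ are i.i.d.\ copies of a bounded variable $\Pi$ with $0<\PP(\Pi=0)<1$, independent of the design and the noise. The knockoffs are independent copies of $\bX$. We use the coefficient-difference statistic $W_j=|\hat b_j|-|\hat b_{j+p}|$, where $\hat b$ minimizes $\frac12\|\bY-[\bX,\tilde\bX]b\|^2+\lambda\|b\|_1$ for a fixed $\lambda>0$.

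Write $\eta_\vartheta$ for soft thresholding at $\vartheta$, and let $\xi,\zeta$ be independent standard normals. A single run is described by the constants $\tau,\vartheta>0$ of \citet{bm12}, which solve
\begin{align*}
\tau^2&=\sigma^2+\delta^{-1}\big[\EE\{\eta_\vartheta(\Pi+\tau\xi)-\Pi\}^2+\EE\,\eta_\vartheta(\tau\xi)^2\big],\\
\lambda&=\vartheta\big[1-\delta^{-1}\{\PP(|\Pi+\tau\xi|>\vartheta)+\PP(|\tau\xi|>\vartheta)\}\big].
\end{align*}
Only a part $\rho$ of the noise variance $\tau^2$ is shared between runs. It is the unique solution in $(0,\tau^2)$ of
\begin{equation}\label{eq:rho}
\rho=\sigma^2+\delta^{-1}\EE\Big[\big\{\EE_\zeta\,\eta_\vartheta\big(\Pi+\sqrt\rho\,\xi+\sqrt{\tau^2-\rho}\,\zeta\big)-\Pi\big\}^2\Big].
\end{equation}

Consider an oracle that knows $\rho$ and observes $\Theta=|\Pi+\sqrt\rho\,\xi|$ for each feature. Let $\PP_0$ denote probability given $\Pi=0$. The density ratio of $\Theta$ under $\PP$ and $\PP_0$ is
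\begin{equation}\label{eq:lr}
x\mapsto\EE\big[e^{-\Pi^2/(2\rho)}\cosh(\Pi x/\rho)\big],
\end{equation}
which increases strictly from $c^*=\EE e^{-\Pi^2/(2\rho)}$ to infinity. So $c^*$ is the largest null proportion compatible with the law of $\Theta$, as in \citet{gw04}. The oracle runs the Benjamini--Hochberg procedure adapted to this proportion. Its limiting threshold and power are
\[
x^*=\inf\{x\ge0:c^*\PP_0(\Theta\ge x)\le\alpha\,\PP(\Theta\ge x)\},\qquad\mathrm{Power}^*=\PP(\Theta\ge x^*\mid\Pi\ne0).
\]

\begin{theorem}\label{thm:lasso}
Run Algorithm~\ref{alg} with scores $\frac1M\sum_m\arctan W_j^{(m)}$, where $M\to\infty$ at any rate as $p\to\infty$. Its power is at least $\mathrm{Power}^*-o(1)$.
\end{theorem}

The proof is in Appendix~\ref{app:lasso}. The algorithm is told nothing about the model. It succeeds because the requirement of balance alone identifies the null distribution of $\Theta$.

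\begin{remark}[The gain is strict]
Suppose $c^*>\alpha$, so that the oracle does not select everything. By the Neyman--Pearson lemma, $\ind\{\Theta\ge x^*\}$ is the unique most powerful test $\varphi(\Theta)\in[0,1]$ subject to $c^*\EE_0\varphi\le\alpha\EE\varphi$, and it meets this constraint with equality. Let $W$ be the limiting statistic, given in \eqref{eq:limit} below. Fix $t>0$ and put $\varphi=\PP(W\ge t\mid\Theta)$. By \eqref{eq:lr},
\[
\PP(W\le-t)\ge c^*\PP_0(W\le-t)=c^*\EE_0\varphi.
\]
If $t$ passes the limiting knockoff criterion $\PP(W\le-t)\le\alpha\PP(W\ge t)$, then $\varphi$ is feasible, but it lies strictly between $0$ and $1$. For any $t$, the limiting averaged e-value $e=\varphi/\PP(W\le-t)$ has $c^*\EE_0e\le1$ and is strictly increasing in $\Theta$. By Markov's inequality, any nonempty e-BH region is then strictly feasible. In both cases, the power is strictly below $\mathrm{Power}^*$.
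\end{remark}

\section{Discussion}
Repeated runs of knockoffs rule out the candidate null sets whose signs are unbalanced, and for stable symmetric rules they do essentially nothing else. This one fact accounts for both the possible loss of all power in Section~\ref{sec:price} and the oracle power in Section~\ref{sec:lasso}.

Our results have limits. The optimality in Theorem~\ref{thm:opt} is informative only when many more than $\log p$ features are involved. With few discoveries, e-BH aggregation can be more powerful than Algorithm~\ref{alg}, and one may prefer a convex combination of the two families of e-values. We have not optimized constants or studied the procedure numerically. The convex program checks a given set, and we do not claim that the largest certified set can be found efficiently. Finally, Theorem~\ref{thm:price} shows that a method which always keeps the power of a single run, and is reproducible, must either treat the features asymmetrically or use more than the run distribution.

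\appendix
\section{Extension: independent Gaussian features}\label{app:gauss}
Call a problem \emph{standard} if $X\sim\cN(0,I_p)$ and $\tilde\bX$ is an independent copy of $\bX$.

\begin{proposition}
Let $\gamma<\gamma^*$. Let $\cR_p$ be symmetric deterministic rules such that, for each $x>0$, $\PP(\fdp\ge\alpha+x)\to0$ uniformly over standard problems. Then there is a sequence of standard problems with $s\asymp p$ in which the conditional power is at least $\gamma$ with probability tending to one, while the power of $\cR_p$ tends to zero.
\end{proposition}

By Theorem~\ref{thm:fdr}, the rule in Theorem~\ref{thm:price}(a) belongs to this class, so $\gamma^*$ is again sharp.

\begin{proof}
With $\alpha'$, $\eps$ and $b_i$ as in \eqref{eq:blocks}, let $d_0=(1+\eps)/\eps$ and $d_i=(1+\eps)b_i$. Then $1/d_0+1/d_i\le1$. Set $W_j=1$ for $\lceil p^{2/3}\rceil$ features. Give the others i.i.d.\ types in $\{0,\dots,K+1\}$, with probabilities proportional to the $d_i$. Given the types, let the $W_j$ be independent. A feature of type $i\ge1$ has $W_j=1$ with probability $1/d_i$, one of type $0$ has $W_j=-1$ with probability $1/d_0$, and otherwise $W_j=0$.

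For each $i\ge1$, this random run distribution arises from a mixture of standard problems with $n=2$, whose null set $A_i$ consists of the features of types $0$ and $i$. To see this, first draw $A_i$ and the types outside it, and let $Y=\sum_{j\notin A_i}X_j$. Almost surely, $\bY$ reveals which member of each non-null pair is the original, so these coordinates of $W$ can be given any law. For $j\in A_i$, put
\[
W_j=\chi_j\{g(X_{1j})-g(\tilde X_{1j})\},\qquad g(x)=\ind\{\Phi(x)\le d_i/(d_0+d_i)\},
\]
where $\chi_j$ is Bernoulli with mean $1/d_0+1/d_i$. Then $j$ has type $i$ if $g(X_{1j})=1$, and type $0$ otherwise. All coin flips are generated from the swap-invariant uniforms $\Phi(X_{2j})+\Phi(\tilde X_{2j})\bmod1$.

By symmetry, $\cR_p$ selects either all or none of the features of each type. If its largest selected type is $i\ge1$, then $\fdp_{A_i}\ge\alpha'-o_\PP(1)$. By the hypothesis, applied to the $i$-th mixture, this happens with vanishing probability. So the power of $\cR_p$ in the $(K+1)$-th mixture tends to zero. As before, the conditional power in that mixture tends to $K/\{(1+\eps)z_K\}>\gamma$. Markov's inequality yields a sequence of components with both properties and with $s\asymp p$.
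\end{proof}

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:real}}\label{app:real}
We take $n=1$; for larger $n$, the statistic can ignore the other rows. After duplicating a component if necessary, assume that $q\ge2$, and index the components by $\mathbb Z_q$. For $S\subseteq A$, let $X_A^S$ denote $X_A$ with the coordinates in $S$ replaced by their knockoffs.

\paragraph{Step 1: independent labels.}
We construct a finitely supported, swap-invariant pair $(X_A,\tilde X_A)$ with $X_j\ne\tilde X_j$ for all $j\in A$, and a map $f$ into $\mathbb Z_q$, such that
\begin{equation}\label{eq:labels}
f(X_A)\text{ is uniform, and given }X_A\text{, the labels }f(X_A^S),\ S\ne\varnothing,\text{ are i.i.d.\ uniform.}
\end{equation}
The construction is inspired by coset complexes \citep{ko18}. Let $\Omega$ be the set of functions $c:2^A\to\mathbb Z_q$, and let $u$ be uniform among those with $u(\varnothing)=0$. Define permutations $g_S$ of $\Omega$ by
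\[
(g_Sc)(B)=c(B\triangle S)+u(B\triangle S)-u(B).
\]
They satisfy $g_Sg_{S'}=g_{S\triangle S'}$, and $g_S$ is not the identity when $S\ne\varnothing$.

Independently of $u$, let $\kappa=(\kappa_B)_{B\subseteq A}$ consist of independent uniform permutations of $\Omega$, except that $\kappa_\varnothing$ is the identity. Put $\kappa^S_B=g_{S\cap B}\,\kappa_B$, and define
\[
x_j(\kappa)=\big(\kappa_{B\setminus\{j\}}^{-1}\,\kappa_B\big)_{B\ni j},\qquad\text{so that}\qquad
x_j(\kappa^S)=\big(\kappa_{B\setminus\{j\}}^{-1}\,g_{S\cap\{j\}}\,\kappa_B\big)_{B\ni j}.
\]
Thus $x_j(\kappa^S)$ depends on $S$ only through whether $j\in S$. Let $X_j=x_j(\kappa)$ and $\tilde X_j=x_j(\kappa^A)$, which are distinct. Swapping the coordinates in $S$ amounts to replacing $(\kappa,u)$ by $(\kappa^S,u)$, which has the same law. This proves swap invariance.

The vector $X_A$ determines $\kappa$, by induction on $|B|$. We may therefore define $f(X_A)=c(\varnothing)$, where $c=\kappa_A(0)$ is the image of the zero function. Here $c$ is uniform on $\Omega$, and $f(X_A^S)=(g_Sc)(\varnothing)=c(S)+u(S)$. Since $u$ is independent of $X_A$, \eqref{eq:labels} follows.

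\paragraph{Step 2: reweighting.}
Let $\bar\mu=\sum_i\omega_i\mu_i$. Choose versions of $r_i=q\omega_i\,d\mu_i/d\bar\mu$ with $\sum_ir_i\equiv q$. Draw $V\sim\bar\mu$ independently of Step~1, and let $V^S$ be $V$ with the signs in $S$ changed. Reweight the law of $(X_A,\tilde X_A,V)$ by
\[
\prod_{S\subseteq A}r_{f(X_A^S)}(V^S).
\]
Both the original law and the weight are invariant under swapping pair $j\in A$ while changing the sign of $V_j$. By \eqref{eq:labels}, given $(X_A,V)$, the factors with $S\ne\varnothing$ are independent and have mean one. So the weight has conditional mean $r_{f(X_A)}(V)$. The reweighted measure is therefore a probability law. Under it, $J=f(X_A)$ equals $i$ with probability $\omega_i$, and $V\sim\mu_J$ given $X_A$. We use this law for the null features and their knockoffs.

\paragraph{Step 3: the statistic and the response.}
The swaps act freely on the support of $(X_A,\tilde X_A)$. At one point of each orbit, represent the conditional law of $V$ as a function of a uniform variable $U$, and extend this function to the orbit by sign changes. By the invariance in Step~2, it gives the correct conditional law at every point. To supply $U$, attach independent uniforms to one null feature and to its knockoff, and take their sum modulo one. This sum is swap-invariant, and it is independent of $X$ and of the discrete part of $\tilde X$. Each feature can be encoded as a real number.

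For $j\notin A$, let the $X_j$ be independent fair bits, with $\tilde X_j=1-X_j$, and set $Y=\sum_{j\notin A}2^jX_j$. Then $\cH_0=A$. Define $W_j=V_j$ for $j\in A$. For $j\notin A$, define $W_j=V_j$ if the first member of pair $j$ agrees with the corresponding bit of $Y$, and $W_j=-V_j$ otherwise. Off the swap-invariant support, set $W=0$. This is a valid knockoff statistic, and it equals $V$ on the actual data. \qed

\subsection{Proof of Theorem~\ref{thm:lasso}}\label{app:lasso}
We use two known results on approximate message passing. Let $\bA$ be an $n\times N$ matrix with i.i.d.\ $\cN(0,1/n)$ entries, and let $\bY=\bA\beta+\cN(0,\sigma^2I_n)$. Suppose that the columns fall into finitely many groups, with sizes asymptotically proportional to $n$, and that the $\beta_j$ are i.i.d.\ and bounded within each group. Fix $m$, and let $f_t:\RR^m\to\RR^m$ be Lipschitz maps, applied row by row, which may depend on the group. Starting from $b^0=0\in\RR^{N\times m}$ and $z^0=\bY\ind^\top$, iterate
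\[
y^t=b^t+\bA^\top z^t,\qquad b^{t+1}=f_t(y^t),\qquad z^{t+1}=\bY\ind^\top-\bA b^{t+1}+z^t\Big\{\frac1n\sum_jf_t'(y_j^t)\Big\}^{\!\top}.
\]

\emph{State evolution} (\citealp[Theorem 1]{jm13}; see \citealp[Section 6.7]{fvrs22}, for the rectangular form). Within each group, the empirical law of $(\beta_j,y_j^t)$ converges, together with its second moments, to that of $(\beta,\beta\ind+\cN(0,\Sigma_t))$, with independent noise. Here
\[
\Sigma_t=\sigma^2\ind\ind^\top+\lim\frac1n\sum_j(b_j^t-\beta_j\ind)(b_j^t-\beta_j\ind)^\top.
\]

\emph{Convergence to the Lasso} \citep[Theorem 1.8 and the calibration preceding it]{bm12}. For $m=1$ and $\bA=[\bX,\tilde\bX]$, there are deterministic thresholds $\vartheta_t\to\vartheta$ such that, with $f_t=\eta_{\vartheta_t}$, we have $\Sigma_t=\tau_t^2\to\tau^2$ and $\lim_t\lim_p\|b^t-\hat b\|^2/p=0$ almost surely.

\paragraph{Step 1: the joint law of $m$ runs.}
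Take $\bA=[\bX,\tilde\bX^{(1)},\dots,\tilde\bX^{(m)}]$. Let the $i$-th coordinate of $f_t$ apply $\eta_{\vartheta_t}$ to the $i$-th input on the groups $\bX$ and $\tilde\bX^{(i)}$, and let it be zero on the other groups. The Jacobians are diagonal, so column $i$ is exactly the iteration for run $i$. Hence $\Sigma_t$ has diagonal entries $\tau_t^2$ and a common off-diagonal entry $\rho_t$, with $\rho_0=\tau_0^2$.

Only the original features contribute to $\rho_{t+1}$. It is therefore the right side of \eqref{eq:rho}, evaluated at $(\rho_t,\tau_t,\vartheta_t)$. That expression is jointly continuous. By its Hermite expansion, it is nondecreasing and convex in $\rho\in[0,\tau^2]$. It is positive at $\rho=0$, and it equals $\tau^2-\delta^{-1}\EE\,\eta_\vartheta(\tau\xi)^2<\tau^2$ at $\rho=\tau^2$. So it has a unique fixed point $\rho$, and it lies above the diagonal to the left of $\rho$ and below it to the right. Taking upper and lower limits in the recursion gives $\rho_t\to\rho$.

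The columns of each $\tilde\bX^{(i)}$ are exchangeable given the other matrices and $\bY$. The knockoff coefficients are therefore paired with the original ones uniformly at random, and are independent of them in the empirical limit. Letting $t\to\infty$, we conclude that the empirical law of $(\beta_j,W_j^{(1)},\dots,W_j^{(m)})$ converges weakly, in probability. In the limit, given $(\Pi,\Theta)$, the runs are i.i.d.\ copies of
\begin{equation}\label{eq:limit}
W=U-\tilde U,\qquad U=\big(|\Theta+\sqrt{\tau^2-\rho}\,\zeta|-\vartheta\big)_+,\qquad\tilde U=(\tau|\tilde\zeta|-\vartheta)_+,
\end{equation}
where $\zeta,\tilde\zeta$ are independent standard normals. The convergence holds jointly with $\ind\{\beta_j=0\}$, because the proportion of zeros also converges.

For a bounded continuous $\psi$, write $Q\psi(\Theta)=\EE[\psi(W)\mid\Theta]$. Given the data, the runs are i.i.d. So the averages of $\psi(W_j^{(i)})$ over all $M$ runs and over the first $m$ runs differ by at most $\|\psi\|_\infty/\sqrt m$ in $L^2$. Let $p\to\infty$ and then $m\to\infty$. This shows that, in probability,
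\begin{equation}\label{eq:emp}
\text{the empirical law of }\big(\ind\{\beta_j=0\},\text{score}_j,\bar\psi_j\big)\text{ tends to that of }\big(\ind\{\Pi=0\},Q\!\arctan(\Theta),Q\psi(\Theta)\big).
\end{equation}

\paragraph{Step 2: balance identifies the null distribution.}
Let $0\le h\le1$, and suppose that the measure $\EE[h(\Theta);W\in\cdot\,]$ is symmetric about zero. We claim that
\begin{equation}\label{eq:ident}
\EE[h(\Theta);\Theta\in\cdot\,]=c\,\PP_0(\Theta\in\cdot\,)\qquad\text{for some }c\le c^*.
\end{equation}
The functions $\phi(z)=\EE[h(\Theta)e^{zU}]$ and $\phi_0(z)=\EE e^{z\tilde U}$ are entire. Symmetry says that $\phi(z)\phi_0(-z)=\phi(-z)\phi_0(z)$, so $\phi/\phi_0$ is an even meromorphic function.

On the half-plane $\operatorname{Re}z\le0$, we have $|\phi|\le1$ and
\[
\phi_0(z)=\PP(\tilde U=0)+\int_0^\infty e^{zx}g(x)\,dx,
\]
where $g$ is a strictly decreasing Gaussian tail. The function $\phi_0$ is positive for real $z$. For nonreal $z$ in the half-plane, its imaginary part is the sine transform of a strictly decreasing positive function, and so is nonzero. Integration by parts gives $|\phi_0(z)-\PP(\tilde U=0)|\le2g(0)/|z|$. Hence $|\phi_0|$ is bounded away from zero on the half-plane. Being even, $\phi/\phi_0$ is then bounded on the whole plane. By Liouville's theorem, it is a constant $c$.

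Let $H$ be the symmetrization on $\RR$ of the measure $\EE[h(\Theta);\Theta\in\cdot\,]$. The identity $\phi=c\phi_0$ shows that the densities of $H*\cN(0,\tau^2-\rho)$ and $c\,\cN(0,\tau^2)$ agree on $(\vartheta,\infty)$. Both are real analytic, so they agree everywhere. Taking Fourier transforms gives $H=c\,\cN(0,\rho)$. Since $h\le1$, the constant $c$ is at most the infimum of \eqref{eq:lr}. This proves \eqref{eq:ident}.

\paragraph{Step 3: a certificate.}
Fix $x>x^*$. Since \eqref{eq:lr} is strictly increasing, $c^*\PP_0(\Theta\ge x)<\alpha\PP(\Theta\ge x)$. Let $\psi$ range over the odd, compactly supported, continuously differentiable functions. The set $\{0\le h\le1\}$ is weak-$*$ compact, so the minimax theorem gives
\[
\inf_\psi\EE\big(\ind\{\Theta\ge x\}-Q\psi\big)_+=\sup_{0\le h\le1}\ \inf_\psi\ \EE\big[h(\Theta)\big(\ind\{\Theta\ge x\}-Q\psi\big)\big].
\]
The inner infimum is $-\infty$ unless $h$ satisfies the hypothesis of Step~2. By \eqref{eq:ident}, the right side is therefore at most $c^*\PP_0(\Theta\ge x)$. So we can fix $\psi$ with $\EE(\ind\{\Theta\ge x\}-Q\psi)_+<\alpha\PP(\Theta\ge x)$.

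The function $Q\!\arctan$ is strictly increasing, and $\Theta$ has no atoms. Let $D=\{j:\text{score}_j\ge Q\!\arctan(x)\}$. By \eqref{eq:emp}, in probability,
\[
\frac{|D|}p\to\PP(\Theta\ge x),\qquad\frac1p\sum_j\big(\ind\{j\in D\}-\bar\psi_j\big)_+\to\EE\big(\ind\{\Theta\ge x\}-Q\psi\big)_+.
\]
Since $\sqrt{p\ell}=o(p)$, Proposition~\ref{prop:suff}(b) certifies $D$ with probability tending to one. On that event the output contains $D$, so its power is at least $\PP(\Theta\ge x\mid\Pi\ne0)-o(1)$. Letting $x\downarrow x^*$ completes the proof. \qed

\end{document}
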